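# Finding Dense Subgraphs through Sign Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Densest-$k$-Subgraph (DkS) problem asks for $k$ vertices of a graph that span as many edges as possible. Papailiopoulos, Mitliagkas, Dimakis and Caramanis solve it exactly on a rank-$d$ approximation of the adjacency matrix in time $O(n^{d+1})$, and bound the loss in average degree by $\lambda_{d+1}+|\lambda_n|$. We give a short proof of their theorem using only elementary linear algebra. The candidate subgraphs are read off the sign patterns of a $(d+1)$-dimensional subspace. We list these patterns by a recursion whose correctness follows from one inequality. No general position assumption, perturbation, linear program or arrangement algorithm is needed.

We also show that the error bound can fail as originally stated when $\lambda_{d+1}<0$. Shifting the spectrum gives the stated bound, in the stated time, for every graph.

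## 1 Introduction

Let $G$ be a graph on $n$ vertices whose adjacency matrix $A$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. In the *Densest $k$-Subgraph* problem one seeks an induced subgraph on $k$ vertices with the largest possible average degree, denoted $\delta_{OPT}$. The problem contains maximum clique and is therefore NP-hard.

The main theorem of [PMDC, Theorem 1] gives a guarantee in terms of the spectrum. It states that DkS can be solved in time $O(n^{d+1})$ once $A$ is truncated to its $d$ leading eigenpairs, and that the solution has average degree

$$\delta_d\ \ge\ \delta_{OPT}-\lambda_{d+1}-|\lambda_n| \tag{1}$$

in $G$. The inequality is a short eigenvalue estimate. The difficult part is to solve the rank-$d$ problem exactly within the time bound.

**Our Contributions.** We reduce the difficult part to two lemmas, with complete proofs that together take about half a page. The first says that an optimal solution can be recovered from the *signs* of a vector in the span of the leading eigenvectors and the all-ones vector. The second lists all sign patterns of a subspace. Its idea is to slide a vector in a fixed direction until the first entry vanishes. This lowers the dimension by one and reverses no sign.

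Zero is treated as a sign like the other two, so degenerate inputs need no separate argument. Such inputs are common for graphs. For example, two vertices with the same neighborhood have equal entries in every eigenvector with a nonzero eigenvalue.

**Negative eigenvalues.** In [PMDC], $\lambda_{d+1}$ is explicitly allowed to be negative. In that case we show that (1) is false in general for the maximizer of the unshifted truncation. We prove the original statement in all other cases. In this remaining case we prove the same running time, and we obtain (1) by shifting the spectrum before truncating. The planted clique and MapReduce results of [PMDC] are not treated here.

**Related work.** We describe the existing routes to the rank-$d$ problem, and then the sources of our ingredients.

*The Spannogram:* The proof in [PMDC] uses the auxiliary angle method of [KL10]; see also [APK14]. It parametrizes the span of the eigenvectors by spherical coordinates, descends from pairwise to $d$-fold intersections of the resulting hypersurfaces, and resolves the ties at each intersection point. It assumes general position, appeals to a perturbation otherwise, and calls a linear-time selection algorithm. Our proof needs none of these steps. We keep the eigenvalue estimate of [PMDC], and we use the spectral shift from its first footnote.

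*Arrangements and Voronoi diagrams:* Onn and Rothblum [OR04] handle degenerate inputs through zonotopes. For $k$-subsets their bound is $O(n^{2d-2})$ candidates, as is the recent one of Soltanalian and Mousavi [SM26]. Shenmaier [She16] solves vector subset problems through higher-order Voronoi diagrams. Han, Li and Li [HLL26] simplify the analysis of [APK14] with a lifted hyperplane arrangement.

The route closest to ours is to treat the selection threshold as an extra coordinate and then enumerate the faces of an arrangement. The standard tools for that enumeration are the incremental construction of [EOS86], whose analysis needs the zone theorem [ESS93], and searches based on linear programming [AF96]. Lemma 2 replaces these tools and is proved in full.

*Ingredients:* The extra threshold coordinate is a known device; compare [EOS86, APK14, HLL26]. The convexity identity in Lemma 1 is standard, and [SM26, Theorem 3.2] uses it to show that ties are harmless. Recursion on the dimension appears in algorithms for densest hemispheres [JP78], halfspace depth [DM16] and degenerate arrangements [EHKS17]. Composition of sign vectors comes from oriented matroids [BLS+99]. Our sliding step is the ratio test of the simplex method and of conformal decomposition [Roc69]. Our contribution is the short, complete proof assembled from these ideas, together with the correction for $\lambda_{d+1}<0$.

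## 2 Proposed Algorithm

Fix $1\le k\le n$ and $1\le d<n$. Let $\mathbb S_k$ be the set of vectors in $\{0,1/\sqrt k\}^n$ with exactly $k$ nonzero entries. Each $x\in\mathbb S_k$ is a unit vector, and $x^TAx$ is the average degree of the subgraph induced by its support. Thus $\delta_{OPT}=\max_{x\in\mathbb S_k}x^TAx$.

Let $v_1,\dots,v_n$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_n$. Since $A$ has trace zero, $\lambda_n\le0$. As in [PMDC], the eigenpairs are the input to the rank-$d$ problem. Running times count arithmetic operations and comparisons, and implied constants depend only on $d$.

We write $\mathbf 1$ for the all-ones vector. The *sign pattern* $\operatorname{sgn}(w)\in\{-1,0,1\}^n$ of a vector $w$ is its entrywise sign. For a pattern $\sigma$, define $\operatorname{top}_k(\sigma)\in\mathbb S_k$ as follows: list the positive positions of $\sigma$, then its zero positions, then its negative positions, and take the first $k$ as the support. This requires three passes through $\sigma$.

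**Step 1:** *Form the rank-$d$ problem.* For a shift $\mu\in[\lambda_n,\lambda_d]$, put

$$B=\sum_{i=1}^d(\lambda_i-\mu)v_iv_i^T,\qquad\qquad \mathcal Q_d(\mu):\quad \max_{x\in\mathbb S_k}x^TBx. \tag{2}$$

The matrix $B$ is positive semidefinite (PSD). For $\mu=0$, these are the matrix $A_d$ and the problem $\mathcal Q_d$ of [PMDC].

**Step 2:** *List the sign patterns of the subspace* $L=\operatorname{span}(\mathbf 1,v_1,\dots,v_d)$.

**Step 3:** *Turn each pattern into a candidate subgraph, and keep the best.*

> **Algorithm 1** Dense subgraph from sign patterns
>
> 1. **Input:** $k$, $\mu$, and $(\lambda_i,v_i)$ for $i\le d$
> 2. $b_1,\dots,b_r\leftarrow$ a basis of $L$
> 3. $\mathcal S\leftarrow$ the list of $\operatorname{top}_k(\sigma)$ for $\sigma$ in $\mathrm{Signs}(b_1,\dots,b_r)$
> 4. **Output:** an $x\in\mathcal S$ maximizing $x^TBx=\sum_{i\le d}(\lambda_i-\mu)(v_i^Tx)^2$

The routine Signs is given in Section 4.

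## 3 Approximation Guarantees

We state the results here and prove them in the Appendix.

**Theorem 1.** *For fixed $d$ and any $\mu\in[\lambda_n,\lambda_d]$, Algorithm 1 solves $\mathcal Q_d(\mu)$ in time $O(n^{d+1})$. Every optimal solution $q$ of $\mathcal Q_d(\mu)$ satisfies*

$$q^TAq\ \ge\ \delta_{OPT}-\max\{\mu,\lambda_{d+1}\}-|\lambda_n|. \tag{3}$$

*In particular, (1) holds with $\delta_d=q^TAq$ whenever $\mu\le\lambda_{d+1}$.*

The choice $\mu=\lambda_n$ gives (1) in time $O(n^{d+1})$ for every graph. In [PMDC] the choice is $\mu=0$ if $\lambda_d>0$, and $\mu=\lambda_n$ otherwise. For that choice, Theorem 1 always gives the claimed running time, and it gives (1) unless $\lambda_d>0>\lambda_{d+1}$. This exception cannot be removed.

**Proposition 1.** *There are $G$, $k$ and $d$ with $\lambda_d>0>\lambda_{d+1}$ for which every optimal solution of $\mathcal Q_d(0)$ violates (1).*

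The step of [PMDC] that needs $\lambda_{d+1}\ge0$ is inequality (26) there. The matrix $A-A_d$ has $d$ zero eigenvalues, so its largest eigenvalue is $\max\{0,\lambda_{d+1}\}$.

## 4 Finding the Candidate Subgraphs

We first explain why sign patterns suffice, and then build up their enumeration from low dimensions.

**From subgraphs to signs.** If $x$ is optimal, then any $k$ largest entries of $Bx$ also index an optimal solution. To find such entries, we only need to know which entries lie above, at, or below the $k$-th largest value $t$. This information is the sign pattern of $Bx-t\mathbf 1$.

**Lemma 1.** *Let $B$ be PSD, and let $L$ be a subspace containing $\mathbf 1$ and the range of $B$. Then there is a $w\in L$ such that $\operatorname{top}_k(\operatorname{sgn}(w))$ maximizes $x^TBx$ over $\mathbb S_k$.*

**Dimension 1.** The line spanned by a nonzero vector $z$ has three patterns, namely $s\cdot\operatorname{sgn}(z)$ for $s\in\{-1,0,1\}$.

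**Dimension 2.** Fix a nonzero vector $z$ in a plane $L$. Move any $w\in L$ parallel to $z$, by the shortest distance that makes some entry $i$ with $z_i\ne0$ vanish. The new vector lies on one of at most $n$ lines, one for each such $i$. No sign has been reversed, and the entries that vanished were all the same multiple of the corresponding entries of $z$. So the pattern of $w$ is a pattern of one of these lines, with its zeros filled in from $s\cdot\operatorname{sgn}(z)$ for some $s$.

**General dimension.** The same step works in every dimension. Write $\sigma\circ\rho$ for the pattern whose $j$-th entry is $\sigma_j$ if $\sigma_j\ne0$, and $\rho_j$ otherwise.

> **Algorithm 2** $\mathrm{Signs}(b_1,\dots,b_r)$
>
> 1. $z\leftarrow b_r$
> 2. If $r=1$, let $\mathcal P$ consist of the zero pattern. Otherwise, let $\mathcal P$ be the concatenation, over all $i$ with $z_i\ne0$, of the lists
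> $$\mathrm{Signs}\Big(b_1-\tfrac{[b_1]_i}{z_i}z,\ \dots,\ b_{r-1}-\tfrac{[b_{r-1}]_i}{z_i}z\Big).$$
> 3. **Output:** the list of $\sigma\circ(s\cdot\operatorname{sgn}(z))$ for $\sigma$ in $\mathcal P$ and $s\in\{-1,0,1\}$

Repetitions in the lists are allowed.

**Lemma 2.** *Let $b_1,\dots,b_r$ be a basis of a subspace $L\subseteq\mathbb R^n$, where $r\ge1$ is fixed. Algorithm 2 runs in time $O(n^r)$. Its output has length at most $3^rn^{r-1}$ and contains $\operatorname{sgn}(w)$ for every $w\in L$.*

**Remark 1.** *Algorithm 1 examines at most $3^{d+1}n^d$ candidates. This has the same order in $n$ as the count $2^d\binom nd$ in [PMDC], with a larger constant. The recursive calls are independent and can run in parallel.*

## References

[AF96] D. Avis and K. Fukuda. Reverse search for enumeration. *Discrete Applied Mathematics*, 65, 1996.

[APK14] M. Asteris, D. S. Papailiopoulos, and G. N. Karystinos. The sparse principal component of a constant-rank matrix. *IEEE Transactions on Information Theory*, 60, 2014. arXiv:1312.5891.

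[BLS+99] A. Björner, M. Las Vergnas, B. Sturmfels, N. White, and G. M. Ziegler. *Oriented Matroids*. Cambridge University Press, second edition, 1999.

[DM16] R. Dyckerhoff and P. Mozharovskyi. Exact computation of the halfspace depth. *Computational Statistics & Data Analysis*, 98, 2016.

[EHKS17] E. Ezra, S. Har-Peled, H. Kaplan, and M. Sharir. Decomposing arrangements of hyperplanes: VC-dimension, combinatorial dimension, and point location. arXiv:1712.02913, 2017.

[EOS86] H. Edelsbrunner, J. O'Rourke, and R. Seidel. Constructing arrangements of lines and hyperplanes with applications. *SIAM Journal on Computing*, 15, 1986.

[ESS93] H. Edelsbrunner, R. Seidel, and M. Sharir. On the zone theorem for hyperplane arrangements. *SIAM Journal on Computing*, 22, 1993.

[HLL26] S. Han, L. Li, and Y. Li. A geometric perspective on polynomially solvable convex maximization. arXiv:2604.27427, 2026.

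[JP78] D. S. Johnson and F. P. Preparata. The densest hemisphere problem. *Theoretical Computer Science*, 6, 1978.

[KL10] G. N. Karystinos and A. P. Liavas. Efficient computation of the binary vector that maximizes a rank-deficient quadratic form. *IEEE Transactions on Information Theory*, 56, 2010.

[OR04] S. Onn and U. G. Rothblum. Convex combinatorial optimization. *Discrete & Computational Geometry*, 32, 2004. arXiv:math/0309083.

[PMDC] D. S. Papailiopoulos, I. Mitliagkas, A. G. Dimakis, and C. Caramanis. Finding dense subgraphs through low-rank approximations. Manuscript, The University of Texas at Austin.

[Roc69] R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*. University of North Carolina Press, 1969.

[She16] V. V. Shenmaier. Solving some vector subset problems by Voronoi diagrams. *Journal of Applied and Industrial Mathematics*, 10, 2016.

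[SM26] M. Soltanalian and A. Mousavi. The rank-collapse principle for quadratic optimization. arXiv:2608.07828, 2026.

## 5 Appendix

### 5.1 The Candidate Subgraphs

*Proof of Lemma 1.* Let $x$ be a maximizer, let $t$ be the $k$-th largest entry of $Bx$, and put $w=Bx-t\mathbf 1\in L$. Then $w$ has fewer than $k$ positive entries and at least $k$ nonnegative entries. So $q=\operatorname{top}_k(\operatorname{sgn}(w))$ selects all entries of $Bx$ above $t$ and none below $t$. That is, it selects $k$ largest entries of $Bx$, and hence $q^TBx\ge x^TBx$. Since $B$ is PSD,

$$q^TBq-x^TBx=2(q-x)^TBx+(q-x)^TB(q-x)\ \ge\ 0. \qquad\square$$

*Proof of Lemma 2.* We use induction on $r$. If $z_i\ne0$, then $L_i=\{u\in L:u_i=0\}$ has dimension $r-1$. The $r-1$ vectors passed to the $i$-th recursive call are independent and lie in $L_i$, so they form a basis of it.

Let $w\in L$. Among the indices with $z_i\ne0$, choose $i$ minimizing $|w_i/z_i|$, and put

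$$\tau=w_i/z_i,\qquad u=w-\tau z\in L_i.$$

The list $\mathcal P$ contains $\operatorname{sgn}(u)$: by induction if $r>1$, and because $u=0$ if $r=1$. By the choice of $i$,

$$|\tau z_j|\le|w_j|\qquad\text{for all } j.$$

Hence, if $u_j\ne0$, then $u_j$ has the sign of $w_j$. If $u_j=0$, then $w_j=\tau z_j$. Therefore

$$\operatorname{sgn}(w)=\operatorname{sgn}(u)\circ\big(\operatorname{sgn}(\tau)\cdot\operatorname{sgn}(z)\big),$$

and this pattern is in the output.

The maximum output length satisfies $N_1=3$ and $N_r\le3nN_{r-1}$, so $N_r\le3^rn^{r-1}$. Forming one basis or one output pattern takes time $O(n)$. The running time thus satisfies $T_1=O(n)$ and, for $r\ge2$, $T_r\le nT_{r-1}+O(n^2+nN_r)$. This gives $T_r=O(n^r)$. $\square$

### 5.2 Approximation Guarantees

*Proof of Theorem 1.* The matrix $B$ is PSD and its range lies in $L=\operatorname{span}(\mathbf 1,v_1,\dots,v_d)$. By Lemmas 1 and 2, the list $\mathcal S$ contains an optimal solution of $\mathcal Q_d(\mu)$, so Algorithm 1 returns one.

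Gaussian elimination finds a basis of $L$ in time $O(n)$. Since $\dim L\le d+1$, Algorithm 2 produces $O(n^d)$ patterns in time $O(n^{d+1})$. Each candidate is formed and evaluated in time $O(n)$. The total is $O(n^{d+1})$.

For the error bound, put $M=\max\{\mu,\lambda_{d+1}\}$. The eigenvalues of $A-B$ are $\mu$ (taken $d$ times) and $\lambda_{d+1},\dots,\lambda_n$, all of which lie in $[\lambda_n,M]$. Let $q_*\in\mathbb S_k$ attain $\delta_{OPT}$, and let $q$ be any optimal solution of $\mathcal Q_d(\mu)$. Both are unit vectors, so

$$\delta_{OPT}\ \le\ q_*^TBq_*+M\ \le\ q^TBq+M\ \le\ q^TAq-\lambda_n+M.$$

Since $-\lambda_n=|\lambda_n|$, this is (3). $\square$

### 5.3 A Counterexample for Negative $\lambda_{d+1}$

This subsection is not used in the proof of Theorem 1.

*Proof of Proposition 1.* The complete graph $K_m$ has eigenvalue $m-1$ once and eigenvalue $-1$ with multiplicity $m-1$. Let $G=(V,E)$ be the disjoint union of the following two vertex-transitive graphs.

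- $G_1$ has vertex set $[11]^2$, and two vertices are adjacent when they differ in both coordinates. It is $100$-regular. Its eigenvalues are the products of two eigenvalues of $K_{11}$, namely $100$, $1$ and $-10$. The last has multiplicity $20$.
- $G_2$ has vertex set $[11]^9\times[12]$, and two vertices are adjacent when they differ in exactly one coordinate. It is $101$-regular. Its eigenvalues are the sums of one eigenvalue from each of the ten complete factors. Thus $-10$ has multiplicity $10^9\cdot11$, and every other eigenvalue is at least $1$.

Let $d$ be the number of positive eigenvalues of $G$. Then $\lambda_{d+1}=\lambda_n=-10$, so (1) asserts that a solution of $\mathcal Q_d(0)$ is a densest subgraph.

We have $A_d=A+10P$, where $P$ is the orthogonal projector onto the eigenspace of $-10$. Both components are regular, so $P\mathbf 1=0$. The matrix $P$ has one diagonal block for each component, and by vertex transitivity each block has constant diagonal. Taking traces gives

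$$10P_{ii}=\frac{200}{121}<1.7\quad(i\in G_1),\qquad\qquad 10P_{ii}=\frac{10^{10}}{12\cdot11^8}>3.8\quad(i\in G_2).$$

Take $k=n-1$. Every $x\in\mathbb S_k$ has the form $(\mathbf 1-e_i)/\sqrt k$, where $e_i$ is a standard basis vector, and

$$k\,x^TAx=2|E|-2\deg(i),\qquad\qquad k\,x^TA_dx=2|E|-2\deg(i)+10P_{ii}.$$

The second quantity is less than $2|E|-198.3$ for $i\in G_1$, and greater than $2|E|-198.2$ for $i\in G_2$. So every optimal solution of $\mathcal Q_d(0)$ omits a vertex of degree $101$, whereas a densest subgraph omits one of degree $100$. Its average degree is therefore $\delta_{OPT}-2/k$, which violates (1). $\square$
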